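# Learning From Unlinked Parts: The Limiting Minimax Error on Separable Blocky Trapezoidal Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— A blocky trapezoidal data stream delivers a block of instances and a new group of features, called a part, on every round. The IIF algorithm of Gu, Qian, and Hou trains one classifier per part and adds them up. It never uses which row of one part belongs with which row of another. We determine how accurate any learner with this property can be, whatever its kernels, global loss, step sizes, or fusion rule. We consider $T$ blocks of $n$ i.i.d. instances that a normalized fused classifier on the first $T/2$ parts separates with margin $\gamma$. Suppose that $\gamma$ is fixed, $n\to\infty$, and $\ln T/\ln n$ has a limit in $(r-2,r-1)$ for an integer $r\ge2$. Then the minimax error converges to a positive constant, for which we give an exact variational formula. The limit is thus a step function of $\ln T/\ln n$, and no polynomial number of blocks gives consistency. The lower bound uses only binary features. The matching learner uses only block means, but is not claimed to be efficient. For $\gamma\le1/4$ and $T\ge n\ge\mathrm{poly}(\ln T/\gamma)$, the minimax error is $T^{-\Theta(\sqrt\gamma/\ln n)}$ up to constant factors.**

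***Index Terms*— Blocky trapezoidal data streams, classification, lower bounds, minimax error, unlinked data.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ T$ | Block size and number of rounds. |
| $\mathbf z=y\mathbf x$ | Signed instance. |
| $s_{t,j}$ | Mean of part $j$ of the signed instances on round $t$. |
| $f_{\mathbf w},\ \mathcal W$ | Fused classifier and its set of normalized weights. |
| $\gamma$ | Margin. |
| $\theta_b,\ \theta$ | $\ln\frac{1+\sqrt b}{1-\sqrt b}$ and its value at $b=\gamma$. |
| $\mathcal E,\ \mathcal E^{\rm mean}$ | Minimax errors of unlinked and block-mean learners. |
| $\nu,\ \nu^-,\ m_l(\nu)$ | Forecast, its mirror image, and its $l$th moment. |
| $V_r(\gamma)$ | Limiting minimax error, defined in (4). |
| $\mathrm{Ch}_r$ | Chebyshev polynomial of the first kind of degree $r$. |

## I. Introduction

When detectors are installed over time and read out in batches, data grow in both volume and dimension. Gu, Qian, and Hou [1] call such data blocky trapezoidal data streams. Their algorithm, IIF, keeps one classifier for each part. It charges each classifier the hinge of its average margin on the block, chooses step sizes through a norm of these losses, and predicts with the sum of the classifiers. The theorems in [1] bound the cumulative losses of the parts. They leave open the classification error of the sum.

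One could try to improve IIF through its kernel, global loss, step sizes, or ensemble rule. All these variants share one property: permuting the labeled rows of each part of a block separately does not change the output. We call such a learner *unlinked*.

An unlinked learner still has information about how the parts interact, because the block means of different parts fluctuate together. The question is how much accuracy can be extracted from those fluctuations. We answer it for i.i.d. streams with equal block sizes that are separable with margin $\gamma$ in the sense of Section III. Our contributions are as follows.

1) We find the exact limit of the minimax error when $\gamma$ is fixed and $T=n^{\alpha+o(1)}$ with $\alpha>0$ not an integer. It equals $V_r(\gamma)$ with $r=\lfloor\alpha\rfloor+2$ (Theorem 1). Block means alone attain it, so nonlinear processing of the separate parts gains nothing in the worst case.

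2) We evaluate the limit (Theorem 2). For $0<\alpha<1$, it is $\frac12\big(\frac{1-\gamma}{1+3\gamma}\big)^2$. For $\gamma,\epsilon\le1/4$, the exponent at which it falls to $\epsilon$ is
$$\alpha^*=\frac{\ln(1/\epsilon)-\ln\ln(1/\epsilon)+O(1)}{\ln\frac{1+\sqrt\gamma}{1-\sqrt\gamma}}.\tag{1}$$
In contrast, a learner that keeps the rows linked reaches vanishing error from a single block.

3) We prove finite-sample upper and lower bounds of the form $T^{-\Theta(\sqrt\gamma/\ln n)}$ for $\gamma\le1/4$ and $T\ge n\ge\mathrm{poly}(\ln T/\gamma)$ (Theorem 3).

Section II reviews earlier work, and Section III fixes the model. Section IV constructs the hard streams and the matching learner. Section V contains the proofs, Section VI applies the results to IIF, and Section VII concludes.

## II. Related Work

### A. Learning From Expanding Feature Spaces

Zhang et al. [2] introduced trapezoidal streams. IIF [1] treats the blocky case using the shared-loss updates of Dekel, Long, and Singer [3]. These works give upper bounds on cumulative loss or mistakes. A classifier built from a signed mean can fail on separable data, as Long and Servedio showed [4]. That is a statement about one rule, whereas our lower bound covers every way of processing the unlinked blocks.

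### B. Learning From Aggregated or Unlinked Data

Patrini et al. [5] learn linear classifiers from signed sums without matching records. The broken sample problem [6], [7] asks whether two unlinked columns are dependent. A recent study of causal discovery [8] recovers joint moments from batch totals through cumulants and establishes thresholds for that task.

The scale $n^{r-2}$ at which an $r$th cumulant becomes visible also appears in the entropic central limit theorem [9], and we do not claim it as new. Our subject is the classification error between consecutive scales.

### C. Moment Matching for Large-Margin Classifiers

The closest lower bounds concern other observation models. Dagan and Feldman [10] match about $\gamma^{-2/5}$ moments to prove a lower bound for noninteractive private learning. The recent work [11] shows that learning with randomly erased coordinates takes $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ samples in dimension $d$, at a fixed erasure rate. The scale $\gamma^{-1/2}$ is therefore already present in the literature. These results leave constants in the exponent unspecified. In our model, we obtain the limiting error itself and the first two terms of the exponent (1).

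We borrow several tools:

- From [10], we take the use of groups of conditionally independent bits, and the product family in Theorem 3.
- The duality between moment matching and polynomial approximation is standard [12], as is extrapolation from Chebyshev nodes [13].
- Our tests resemble low-degree calibration conditions [14].
- Our learner uses Good's cumulant formula [15] and Nash's fixed-point map [16].

## III. Preliminaries

### A. Streams and Learners

An instance is a sequence $\mathbf x=(x_1,\dots,x_T)$ of parts with a label $y\in\{-1,+1\}$. Each part lies in the unit ball of a fixed nonzero separable Hilbert space. This is the assumption of [1] with $R=1$, after the feature map has been applied. On round $t\le T$, $n$ fresh examples are drawn independently from a distribution $D$, and their labels and first $t$ parts are revealed.

Let $k=\lfloor T/2\rfloor$ and
$$f_{\mathbf w}(\mathbf x)=\sum_{j\le k}\langle w_j,x_j\rangle,\qquad \mathcal W=\Big\{\mathbf w:\sum_{j\le k}\|w_j\|\le1\Big\}.$$
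Thus $|f_{\mathbf w}|\le1$. We call $D$ *$\gamma$-separable* if some $\mathbf w\in\mathcal W$ has $yf_{\mathbf w}(\mathbf x)\ge\gamma$ almost surely. The choice of $k$ ensures that every relevant part is seen on at least half of the rounds.

An *unlinked learner* receives the multiset $\{(x^i_{t,j},y^i_t):i\le n\}$ for each $j\le t\le T$. A *block-mean learner* receives only
$$s_{t,j}=\frac1n\sum_{i=1}^n y^i_tx^i_{t,j}.$$
Either learner may output any randomized classifier of complete instances. Let $\mathcal E(\gamma,n,T)\le\mathcal E^{\rm mean}(\gamma,n,T)$ be their minimax expected errors on a fresh example, over all $\gamma$-separable $D$.

The loss and update of IIF [1, (3) and (4)] are
$$\ell_{t,j}=[1-\langle w_{t,j},s_{t,j}\rangle]_+,\qquad w_{t+1,j}=w_{t,j}+\tau_{t,j}s_{t,j},$$
where $\tau_{t,j}\ge0$ depends on the losses. So IIF is a block-mean learner. It remains unlinked if further kernels are applied to the parts, and if support vectors are discarded at random independently in each part.

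### B. Calibrated Forecasts

A *forecast* is a finitely supported probability measure $\nu$ on $[-1,1]$. One may think of it as the distribution of the margins that a committee of classifiers assigns to an example. Write $\nu[q]=\int q\,d\nu$, let $m_l(\nu)$ be the $l$th moment, and let $\nu^-$ be the image of $\nu$ under negation.

A *pair* $(u,\nu)$ consists of a true margin $u\in[\gamma,1]$ and a forecast. The *basic tests of order $r$* are
$$\big(u^{l_0}-m_{l_0}(\nu)\big)\,m_{l_1}(\nu)\cdots m_{l_h}(\nu),\qquad h\ge0,\quad l_i\ge1,\quad \sum_i l_i\le r.$$
A *test* $F$ is a linear combination of them, and $\|F\|$ is the sum of the absolute values of its coefficients. Every test satisfies
$$\int F(u,\nu)\,d\nu(u)=0.\tag{2}$$
A finitely supported distribution $\Pi$ on pairs is *$r$-calibrated* if $\mathbb E_\Pi F=0$ for all tests of order $r$.

For a finitely supported distribution $P$ on forecasts, or on vectors with $v^-=-v$, define its *ambiguity* by
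$$\mathrm{amb}(P)=\frac12\sum_v\min\{P(v),P(v^-)\}.$$
Ambiguity is concave, is Lipschitz in total variation, and lies in $[0,1/2]$. Call $g$ a *cover* if $g\ge0$ and $g(v)+g(v^-)\ge1$ for all $v$. Pairing $v$ with $v^-$ gives
$$\mathbb E_Pg\ge\mathrm{amb}(P)\quad\text{for every cover }g.\tag{3}$$
The ambiguity of $\Pi$ is that of its forecast. We set
$$V_r(\gamma)=\sup\{\mathrm{amb}(\Pi):\Pi\text{ is $r$-calibrated}\}.\tag{4}$$
A test $F$ of order $r$ is a *certificate of value $V$* if
$$g(\nu)=V+\min_{u\in[\gamma,1]}F(u,\nu)\tag{5}$$
is a cover. By (3), such a certificate implies $V_r(\gamma)\le V$.

### C. Standard Facts

For $0<b<1$, the map $L_b(t)=(1+b-2t)/(1-b)$ sends $[b,1]$ onto $[-1,1]$, and $L_b(0)=\cosh\theta_b$. Also, $2\sqrt b\le\theta_b\le2\sqrt b/(1-b)$.

**(F1)** The polynomial $q=\mathrm{Ch}_r\circ L_b$ satisfies $|q|\le1$ on $[b,1]$ and $q\ge-1$ on $[-1,1]$. Moreover, $q(t)+q(-t)\ge2q(0)=2\cosh(r\theta_b)$. This last inequality follows from Taylor's formula, since all derivatives of $\mathrm{Ch}_r$ are nonnegative on $[1,\infty)$.

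**(F2)** Let $b=t_0<\dots<t_r=1$ be the points with $\mathrm{Ch}_r(L_b(t_i))=(-1)^i$, and let $t^*<b$. Lagrange interpolation gives $P(t^*)=\sum_ic_iP(t_i)$ for all polynomials of degree at most $r$. Here $c_i$ has sign $(-1)^i$, $c_0\ge1$, $\sum_i c_i=1$, and $\sum_i|c_i|=\mathrm{Ch}_r(L_b(t^*))$.

**(F3)** For independent Hilbert-valued variables $\xi_i$ and $p\ge2$,
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_{L^p}\le2\sqrt p\,\Big(\sum_i\|\xi_i\|_{L^p}^2\Big)^{1/2}.$$
This follows from symmetrization, the Kahane–Khintchine inequality [17], and Minkowski's inequality.

**(F4)** The Hellinger distance, defined by $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$, is a metric. It bounds total variation and does not increase under processing. Its square is subadditive over products.

## IV. Our Proposed Constructions

### A. Hard Streams

Let $\gamma<\gamma'<1$. A *$(\gamma',r)$-family* is a list $\Lambda_1,\dots,\Lambda_J$ of finitely supported distributions of a vector $\mathbf v\in[-1,1]^J$ with two properties. Under $\Lambda_i$, we have $v_i\ge\gamma'$. All $\Lambda_i$ have the same moments of total degree at most $r$. The ambiguity of the family is that of $J^{-1}\sum_i\Lambda_i$.

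Fix $\beta\in(0,1/2]$ and $\eta\in(0,1)$, and put
$$N=\Big\lceil\frac{2}{(\gamma'-\gamma)^2}\ln\frac{nT+1}{\eta}\Big\rceil,\qquad d=JN.\tag{6}$$
Divide the first $d$ parts into $J$ groups of size $N$. Each part is a single sign, placed along a fixed unit vector. The distribution $D_i^\circ$ is generated as follows.

1) Draw $y$ uniformly from $\{-1,+1\}$.
2) With probability $\beta$, call the row *neutral* and set $\mathbf v=(\gamma',\dots,\gamma')$. Otherwise, draw $\mathbf v\sim\Lambda_i$.
3) Given $\mathbf v$, draw independent signs $z_1,\dots,z_d$, with mean $v_a$ in group $a$. Set $x_j=yz_j$.
4) Let every later part repeat part 1.

Finally, let $D_i$ be $D_i^\circ$ conditioned on the average of the $z_j$ in group $i$ being at least $\gamma$. If $d\le T/2$, then $D_i$ is $\gamma$-separable, with weight $1/N$ on each part of group $i$.

### B. Matching Learner

For $\mathbf w^1,\dots,\mathbf w^l\in\mathcal W$, let $M_l$ and $\kappa_l$ be the joint moment and joint cumulant of $f_{\mathbf w^1}(\mathbf z),\dots,f_{\mathbf w^l}(\mathbf z)$. From the rounds after round $k$, form $G=\lfloor T/(2r)\rfloor$ disjoint sets of $r$ blocks. Within one set, write $\mathbf s_1,\dots,\mathbf s_r$ for the block means of the first $k$ parts.

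For $l\le r$ and a primitive $l$th root of unity $\omega$, compute
$$\mathbf Y=n\sum_{b=1}^l\omega^b\mathbf s_b,\qquad \frac1{l\,n}\,\mathrm{Re}\prod_{a=1}^lf_{\mathbf w^a}(\mathbf Y),\tag{7}$$
with $f_{\mathbf w}$ extended complex-linearly. Let $\hat\kappa_l$ be the average of the second expression over the $G$ sets. The moment $M_l$ is the sum, over the partitions of $\{1,\dots,l\}$, of the products of the corresponding cumulants. Substituting the estimated cumulants defines $\hat M_l$.

A *committee* is a finitely supported distribution $Q$ on $\mathcal W$. Its forecast $Q_{\mathbf x}$ is the law of $f_{\mathbf w}(\mathbf x)$ for $\mathbf w\sim Q$. Given a test $F$, put
$$A(\mathbf w,Q)=\mathbb E_D\,F\big(f_{\mathbf w}(\mathbf z),Q_{\mathbf z}\big).$$
Write each factor $m_l(Q_{\mathbf z})$ as an average over an independent member of $Q$. Each basic test then contributes a difference of two averages of joint moments. Replacing these moments by their estimates defines $\hat A$. As in (2),
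$$\int\hat A(\mathbf w,Q)\,dQ(\mathbf w)=0.\tag{8}$$

**Algorithm 1** Calibrated Committee

1. **Input:** a certificate $F$ of order $r$ and value $V$, with $g$ given by (5).
2. Compute $\hat M_1,\dots,\hat M_r$ from the block means.
3. Find a committee $Q$ with $\sup_{\mathbf w\in\mathcal W}\hat A(\mathbf w,Q)<1/T$.
4. Given $\mathbf x$, predict $-1$ with probability $g(Q_{\mathbf x})/\big(g(Q_{\mathbf x})+g(Q_{-\mathbf x})\big)$, and predict $+1$ otherwise.

## V. Theoretical Analysis

We prove three lemmas and then three theorems. Lemma 1 shows that the same number $V_r(\gamma)$ governs both constructions. Lemmas 2 and 3 analyze the hard streams and the learner.

**Lemma 1:** Let $0<\gamma<1$ and $r\ge2$.

(a) There is a certificate of order $r$ and value $V_r(\gamma)$.

(b) For every $a<V_r(\gamma)$, there are $\gamma'\in(\gamma,1)$ and a $(\gamma',r)$-family of ambiguity greater than $a$.

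*Proof:* Let $\mathbf F(u,\nu)$ be the vector of basic tests, and let $\mathcal L$ be the linear span of its values on pairs. Call a pair *regular* if $u>\gamma$ and $u$ is an atom of $\nu$. We first show that the values of $\mathbf F$ on regular pairs generate $\mathcal L$ as a convex cone.

If not, the cone lies in a half-space of $\mathcal L$. Hence some test $F$ is nonnegative on regular pairs and nonzero on some pair. Let $\nu$ be supported in $(\gamma,1]$. By (2), $F(u,\nu)=0$ at every atom $u$ of $\nu$. Applying this to $(1-\pi)\nu+\pi\delta_u$ and letting $\pi\to0$ gives $F(u,\nu)=0$ for all $u\in(\gamma,1]$. For fixed weights, $F$ is a polynomial in $u$ and the locations of the atoms. It therefore vanishes identically, a contradiction.

Represent a basis of $\mathcal L$ and its negatives in this cone. We obtain a constant $C_{r,\gamma}$ with the following property.

(R) Every $v\in\mathcal L$ is the integral of $\mathbf F$ against a finitely supported nonnegative measure on regular pairs of mass at most $C_{r,\gamma}\|v\|$.

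(a) Since $\mathbf F(1,\delta_1)=0$, property (R) shows that $0$ is interior, relative to $\mathcal L$, to the convex set of all vectors $\mathbb E_\Pi\mathbf F$. On that set, the function
$$v\mapsto\sup\{\mathrm{amb}(\Pi):\mathbb E_\Pi\mathbf F=v\}$$
is finite and concave, and it equals $V_r(\gamma)$ at $0$. A supergradient at $0$ gives a test $F$ with
$$\mathrm{amb}(\Pi)\le V_r(\gamma)+\mathbb E_\Pi F\quad\text{for all }\Pi.$$
Taking $\Pi$ to be a point mass shows that $g\ge0$. Taking it uniform on $(u,\nu)$ and $(u',\nu^-)$, which has ambiguity $1/2$, shows that $g(\nu)+g(\nu^-)\ge1$.

(b) Take a calibrated $\Pi$ with ambiguity greater than $a$. For small $\pi>0$, replace each $u$ by $u+\pi(1-u)$. Let $\rho$ be uniform on these new values and their negatives, and replace each $\nu$ by $(1-\pi)\nu+\pi\rho$. All pairs are now regular and the ambiguity is unchanged.

As $\pi\to0$, the mean of $\mathbf F$ tends to $0$. Cancel it using (R), and renormalize. For small $\pi$, this gives a calibrated distribution on regular pairs, again called $\Pi$, with ambiguity greater than $a$. Choose $\gamma'\in(\gamma,1)$ below all its values of $u$.

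To generate $\Lambda_i$, draw $(u,\nu)\sim\Pi$, set $v_i=u$, and draw the other $J-1$ coordinates independently from $\nu$. If $\sum_bl_b\le r$, calibration gives
$$\mathbb E_{\Lambda_i}\prod_bv_b^{l_b}=\mathbb E_\Pi\,u^{l_i}\prod_{b\ne i}m_{l_b}(\nu)=\mathbb E_\Pi\prod_bm_{l_b}(\nu).$$
This does not depend on $i$, so we have a $(\gamma',r)$-family.

Given $(u,\nu)$, the average of these laws over $i$ has density $\#\{b:v_b=u\}/(J\nu(\{u\}))$ with respect to $\nu^{\otimes J}$. By the law of large numbers, the $L^1$ distance of this density from $1$ tends to $0$ as $J\to\infty$. Thus $J^{-1}\sum_i\Lambda_i$ is within $o(1)$ of $\mathbb E_\Pi\nu^{\otimes J}$ in total variation. The latter dominates the symmetric measure
$$\sum_\nu\min\{\Pi(\nu),\Pi(\nu^-)\}\,\nu^{\otimes J},$$
whose mass is $2\,\mathrm{amb}(\Pi)$. For large $J$, the family therefore has ambiguity greater than $a$. ■

**Lemma 2:** Suppose that a $(\gamma',r)$-family has ambiguity $a$, where $r\ge2$, and that $d\le T/2$ in (6). With $\chi=(1+\gamma')/(1-\gamma')$,
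$$\mathcal E(\gamma,n,T)\ge(1-\beta)a-\eta-\left[\frac{Tn^2}{\beta}\left(\frac{2\chi(r+1)d}{\beta n}\right)^{r+1}\right]^{1/2}.\tag{9}$$

*Proof:* By Hoeffding's inequality, the event that defines $D_i$ fails under $D_i^\circ$ with probability at most $\exp(-N(\gamma'-\gamma)^2/2)\le\eta/(nT+1)$. Replacing $D_i$ by $D_i^\circ$ in all training rows and the test row changes the expected error by at most $\eta$. We work with $D_i^\circ$ and give the learner all $d$ parts from the first round.

Since the parts are binary, the unlinked view of a block is determined by the two class counts and the sums of $\mathbf z=(z_1,\dots,z_d)$ within each class. Call this statistic $S$.

*Step 1: Changing one row.* Compare two blocks in which one distinguished row has law $D_i^\circ$ and $D_1^\circ$, respectively. Every other row has one of these two laws, the same in both blocks.

Reveal all labels and which of the other rows are neutral. Also reveal the contents of the other rows, except for the neutral rows that share the distinguished row's label. The revealed information has the same law in both blocks. There remain $K$ hidden rows, where $K-1\sim\mathrm{Bin}(n-1,\beta/2)$. Given the revealed information, $S$ is determined by the sum $\mathbf Z$ of their signed instances.

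Fix $K$, and take as reference the law of $\mathbf Z$ when all $K$ rows are neutral. Under this law, the variables $\xi_j=Z_j/K-\gamma'$ are independent and centered, with variance $(1-\gamma'^2)/K$. The likelihood ratio of a sign $z$ with mean $v$ to one with mean $\gamma'$ is $1+(v-\gamma')(z-\gamma')/(1-\gamma'^2)$. Conditioning on $\mathbf Z$ and using exchangeability, the density of $\mathbf Z$ in the first block is
$$R_i=\beta+(1-\beta)\,\mathbb E_{\mathbf v\sim\Lambda_i}\prod_{j=1}^d\left(1+\frac{(v_{a(j)}-\gamma')\,\xi_j}{1-\gamma'^2}\right)\ge\beta,$$
where $a(j)$ is the group of part $j$.

Expand $R_i-R_1$ in the orthogonal monomials $\prod_{j\in I}\xi_j$. The coefficients with $|I|\le r$ vanish because the moments match. The others have absolute value at most $2(1-\gamma')^{-|I|}$. If $\chi d\le K$, it follows that
$$H^2\le\frac{\mathbb E(R_i-R_1)^2}{4\beta}\le\frac1\beta\sum_{l>r}\binom dl\Big(\frac\chi K\Big)^l\le\frac1\beta\Big(\frac{\chi d}K\Big)^{r+1}.\tag{10}$$
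The final bound also holds if $\chi d>K$, since $H^2\le2\le1/\beta$.

To average over $K$, use the identity $\binom{n-1}{b}\frac{b!}{(b+r+1)!}=\binom{n+r}{b+r+1}\frac{(n-1)!}{(n+r)!}$. It gives
$$\mathbb EK^{-(r+1)}\le\mathbb E\frac{(r+1)!}{K(K+1)\cdots(K+r)}\le\Big(\frac{2(r+1)}{\beta n}\Big)^{r+1}.\tag{11}$$

*Step 2: Changing the stream.* Change the $n$ rows of a block one at a time and apply the triangle inequality for $H$. Then add $H^2$ over the $T$ independent blocks. By (10), (11), and (F4), the total variation between the learner's inputs under $D_i^\circ$ and $D_1^\circ$ is at most the square root in (9).

*Step 3: Predicting.* For a fixed randomized classifier, let $g(\mathbf v)$ be its error probability given $\mathbf v$. The law of $\mathbf x$ given $(y,\mathbf v)$ depends only on $y\mathbf v$, and $y$ is uniform. Hence $g(\mathbf v)+g(-\mathbf v)=1$. By (3) and concavity, its error under $D_i^\circ$, averaged over $i$, is at least $(1-\beta)a$.

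Apply this to the classifier trained under $D_1^\circ$. Then use Step 2 to replace the training law by $D_i^\circ$ in the $i$th term. This proves (9). ■

**Lemma 3:** Let $r\ge2$ and $T\ge4r$, and let $F$ be a certificate of order $r$ and value $V$. Algorithm 1 is well defined, and for a universal constant $C_0$ it gives
$$\mathcal E^{\rm mean}(\gamma,n,T)\le V+\frac1T+(1+2\|F\|)\,(C_0\,r\ln T)^{3r}\sqrt{\frac{n^{r-2}}T}.\tag{12}$$

*Proof:* *Step 1: The committee exists.* The estimates depend on each $w_j$ only through its projection on the span of the observed means of part $j$. We may thus replace $\mathcal W$ by a compact set, on which $\hat A(\cdot,Q)$ is Lipschitz uniformly in $Q$. Take a finite net of this set. On distributions over the net, consider the continuous map
$$Q\mapsto Q',\qquad Q'(\mathbf w)\propto Q(\mathbf w)+[\hat A(\mathbf w,Q)]_+.$$
By Brouwer's theorem, it has a fixed point $Q$. If $\hat A(\mathbf w,Q)>0$ somewhere on the net, then $Q$ is proportional to $[\hat A(\cdot,Q)]_+$, contradicting (8). A sufficiently fine net therefore gives the inequality in line 3. That inequality is strict, so $Q$ can be selected measurably from a fixed countable dense family of committees.

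*Step 2: Reduction to estimation.* Let $\Delta$ and $\Delta'$ be the suprema of $|\hat M_l-M_l|$ and $|\hat\kappa_l-\kappa_l|$ over $l\le r$ and all arguments in $\mathcal W$. Let $\mathbf w^*$ separate $D$ with margin $\gamma$. On an example with signed instance $\mathbf z$, the algorithm errs with probability
$$\frac{g(Q_{\mathbf z})}{g(Q_{\mathbf z})+g(Q_{-\mathbf z})}\le g(Q_{\mathbf z})\le V+F\big(f_{\mathbf w^*}(\mathbf z),Q_{\mathbf z}\big).$$
Its error is thus at most $V+A(\mathbf w^*,Q)\le V+1/T+2\|F\|\Delta$. Since the error is also at most $1$, it is at most
$$V+1/T+(1+2\|F\|)\min\{1,\Delta\}.$$

The formula for cumulants in terms of moments gives $|\kappa_l|\le l^l$, and a set of size at most $r$ has at most $r^r$ partitions. If $\Delta'\le1$, telescoping each product of cumulants gives $\Delta\le r^{r+1}(2r)^r\Delta'$. In all cases,
$$\min\{1,\Delta\}\le(2r)^{2r}\Delta'.\tag{13}$$

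*Step 3: Estimation.* By independence, a joint cumulant of order $h$ of the variables $f_{\mathbf w^a}(\mathbf Y)$ in (7) equals $n\kappa_h\sum_{b=1}^l\omega^{bh}$. This is zero for $1\le h<l$ and equals $l\,n\,\kappa_l$ for $h=l$. So $\hat\kappa_l$ is unbiased.

For an index tuple $\mathbf j=(j_1,\dots,j_l)$, let $U_{\mathbf j}$ be the average of $\mathrm{Re}(Y_{j_1}\otimes\cdots\otimes Y_{j_l})/(l\,n)$ over the $G$ sets, minus its mean. Multilinearity and the definition of $\mathcal W$ give $\Delta'\le\max_{l,\mathbf j}\|U_{\mathbf j}\|$.

Put $p=2+\ln T$. For $l\ge2$, $Y_j$ has mean zero and is a sum of $l\cdot n$ independent vectors of norm at most $1$. Hence (F3) gives $\|Y_j\|_{L^{pl}}\le2l\sqrt{pn}$. Hölder's inequality and a second use of (F3) give
$$\|U_{\mathbf j}\|_{L^p}\le2\sqrt{p/G}\,(2r\sqrt p)^r\,n^{r/2-1}.$$
For $l=1$, this follows directly from (F3).

For each $l$, there are at most $T^r\le\exp(pr)$ tuples, so taking their maximum costs a factor of at most $\exp(r)$ in $L^p$. Sum over $l\le r$, use $G\ge T/(4r)$, and substitute into (13). This yields (12). ■

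The two constructions now meet.

**Theorem 1:** Fix $0<\gamma<1$ and an integer $r\ge2$. If $n\to\infty$ and $\ln T/\ln n\to\alpha\in(r-2,r-1)$, then
$$\lim\mathcal E(\gamma,n,T)=\lim\mathcal E^{\rm mean}(\gamma,n,T)=V_r(\gamma).\tag{14}$$

*Proof:* Use the certificate of Lemma 1(a) in Lemma 3. It does not depend on $n$ or $T$. Since $\alpha>r-2$, we get $\limsup\mathcal E^{\rm mean}\le V_r(\gamma)$.

Next, fix $a<V_r(\gamma)$, a family from Lemma 1(b), and $\beta,\eta$. Then $d=O(\ln n)$, which is eventually at most $T/2$. Since $\alpha<r-1$, the square root in (9) tends to zero. Thus $\liminf\mathcal E\ge(1-\beta)a-\eta$. Let $\beta,\eta\to0$ and $a\to V_r(\gamma)$. ■

To read off the number of blocks that a given accuracy requires, we evaluate this limit.

**Theorem 2:** For $0<\gamma<1$,
$$V_2(\gamma)=\frac12\Big(\frac{1-\gamma}{1+3\gamma}\Big)^2.\tag{15}$$
For $0<\gamma\le1/4$ and $r\ge2$, with universal implied constants,
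$$V_r(\gamma)=\Theta\left(\frac1{1+r\sqrt\gamma}\Big(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big)^r\right).\tag{16}$$
If also $r\sqrt\gamma\le1$, then $1/2-V_r(\gamma)=\Theta(r^2\gamma)$.

*Proof:* *Step 1: Order two.* Put $h=(1-\gamma)/4$, $c=\gamma+2h=1-2h$, and $B=1/(2(\gamma+h)^2)$. The right side of (15) is $Bh^2$. Write $m=m_1(\nu)$, and take $F=B(u-m)(c-m)$ and $V=Bh^2$. Then (5) becomes
$$g=B(\gamma+h-m)^2\ \text{ for }m\le c,\qquad g=B(1-h-m)^2\ \text{ for }m>c.$$
For $|m|\le c$, we have $g(m)+g(-m)=1+2Bm^2$. For $m>c$, we have $g(-m)\ge2$. So $F$ is a certificate and $V_2\le Bh^2$.

Conversely, give $(u,m)$ the values $(\gamma,0)$, $(\gamma,\gamma+h)$, and $(1,1-h)$, with weights proportional to $2h^2/\gamma$, $1-h$, and $\gamma+h$. Then $\mathbb E(u-m)=\mathbb E[(u-m)m]=0$, and the first value has probability $2Bh^2$. It follows that $\mathbb Em^2\le\mathbb Eu^2\le1$.

Let $\nu$ be the mixture of $\delta_m$, with weight $1-\pi$, and the law on $\{\pm1\}$ with mean $m$, with weight $\pi$. Some $\pi\in[0,1]$ makes $\mathbb Em_2(\nu)=\mathbb Eu^2$, and the resulting distribution is $2$-calibrated. The forecast with $m=0$ is its own mirror image, so the ambiguity is at least $Bh^2$. This proves (15).

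*Step 2: Lower bound for every order.* Put $\zeta=1/(2+2r\sqrt\gamma)$ and $b=\gamma/(1-\zeta)\le1/2$. For $t\in\{0\}\cup[b,1]$, define
$$\nu_t=(1-\pi_t)\delta_t+\pi_t\delta_\gamma,\qquad\pi_t=\frac{\zeta t}{t-\gamma}.$$
Then $\nu_0=\delta_0$, $\pi_b=1$, and $\zeta\le\pi_t\le1$ on $[b,1]$. For $l\ge1$, the $l$th moment of $\nu_t$ about $\gamma$ is $(t-\gamma)^{l-1}((1-\zeta)t-\gamma)$. Hence, for any test $F$ of order $r$, $F(\gamma,\nu_t)$ is a polynomial in $t$ of degree at most $r$.

Apply (F2) with $t^*=0$. At the even nodes, use (2) in the form $\pi_tF(\gamma,\nu_t)+(1-\pi_t)F(t,\nu_t)=0$. We obtain
$$F(\gamma,\delta_0)+\sum_{i\text{ odd}}|c_i|F(\gamma,\nu_{t_i})+\sum_{i\text{ even}}c_i\Big(\frac1{\pi_{t_i}}-1\Big)F(t_i,\nu_{t_i})=0.$$
The weights are nonnegative, so after normalization they form a calibrated distribution. Since $\pi_{t_0}=1$ and $c_0\ge1$, their total is
$$\sum_{i\text{ even}}\frac{c_i}{\pi_{t_i}}\le1+\frac1\zeta\Big(\sum_{i\text{ even}}c_i-1\Big)=1+\frac{\sinh^2(r\theta_b/2)}\zeta.$$
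The forecast $\delta_0$ is its own mirror image. Therefore
$$V_r(\gamma)\ge\frac1{2+2\zeta^{-1}\sinh^2(r\theta_b/2)}.\tag{17}$$
Moreover, $\theta_b-\theta\le4(\sqrt b-\sqrt\gamma)\le4\zeta\sqrt\gamma$, so $r\theta_b\le r\theta+2$. Thus $V_r(\gamma)\ge\frac\zeta2\exp(-r\theta-2)$, which is the lower bound in (16).

*Step 3: A simple certificate.* Let $\varphi=(1+\mathrm{Ch}_r\circ L_\gamma)/(2+2\cosh r\theta)$. By (F1), $\nu\mapsto\nu[\varphi]$ is a cover. Hence $F=\nu[\varphi]-\varphi(u)$ is a certificate of value
$$\max_{[\gamma,1]}\varphi=\frac1{2+2\sinh^2(r\theta/2)}\le2\exp(-r\theta).\tag{18}$$
If $r\sqrt\gamma\le1$, then $\zeta\ge1/4$, and (17) and (18) give $1/2-V_r(\gamma)=\Theta(r^2\gamma)$.

*Step 4: The remaining factor.* To improve (18), we test the spread of the forecast as well. Let $s=\lceil2/\theta\rceil$, so that $2\le s\theta\le2+\ln3$. If $r<4s$, then $r\sqrt\gamma=O(1)$ and (18) suffices. Otherwise, put $j=\lfloor r/(2s)\rfloor-1$. Then $j\ge1$, $j\ge r/(6s)$, and $r-4s\le2js\le r-2s$. Define
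$$q=\mathrm{Ch}_s\circ L_\gamma,\qquad\mu=\nu[q],\qquad\sigma=\nu[q^2],\qquad v=\sigma-\mu^2,$$
$$\Psi=\sum_{0\le i\le j/2}\binom j{2i}\mu^{j-2i}(\sigma-1)^i=\frac{(\mu+\sqrt{\sigma-1})^j+(\mu-\sqrt{\sigma-1})^j}2.$$
Let $\Phi(x)=\mathrm{Ch}_{j+1}(\max\{1,2x-1\})$, which is convex. We claim that
$$\Psi^2v\le2\Phi(\sigma)/j.\tag{19}$$

If $\sigma\le1$, then $\Psi^2v\le(1-v)^jv\le1/j$. If $\sigma>1$, put $\rho=\sqrt\sigma+\sqrt{\sigma-1}\le2\sqrt\sigma$. Since $|\mu|\le\sqrt\sigma-v/(2\sqrt\sigma)$, we have $|\Psi|\le\rho^j(1-v/(4\sigma))^j$. Consequently,
$$\Psi^2v\le\rho^{2j}\,v\exp\Big(-\frac{jv}{2\sigma}\Big)\le\frac{\rho^{2j}\sigma}j\le\frac{\rho^{2j+2}}j\le\frac{2\Phi(\sigma)}j.$$
This proves (19).

The polynomial $P=\mathrm{Ch}_{j+1}(2q^2-1)$ has degree at most $r$. It satisfies $P\le1$ on $[\gamma,1]$ and $\Phi(q^2)\le P+2$ everywhere. Also,
$$\Psi^2\big[(q(u)-\mu)^2-v\big]=\Psi^2\big[(q(u)^2-\sigma)-2\mu(q(u)-\mu)\big]$$
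is a test of order $2js+2s\le r$. For a calibrated $\Pi$, (19) and Jensen's inequality therefore give
$$\mathbb E\,\Psi^2(q(u)-\mu)^2=\mathbb E\,\Psi^2v\le\frac2j\big(\mathbb E\,\nu[P]+2\big)=\frac2j\big(\mathbb EP(u)+2\big)\le\frac6j.$$

By (F1), the indicator of $\{\mu\ge q(0)\}$ is a cover, so this event has probability at least $\mathrm{amb}(\Pi)$. On it, $\sigma\ge q(0)^2$, and the sum defining $\Psi$ gives $\Psi\ge\mathrm{Ch}_j(q(0))=\cosh(js\theta)$. Also, $\mu-q(u)\ge\cosh2-1>2$. It follows that
$$\mathrm{amb}(\Pi)\le\frac6j\exp(-2js\theta)\le\frac{36s\exp(4s\theta)}r\exp(-r\theta)=O\Big(\frac{\exp(-r\theta)}{r\sqrt\gamma}\Big).$$
This completes (16). ■

Let $r^*$ be the least $r\ge2$ with $V_r(\gamma)\le\epsilon$. By Theorem 1, the limiting error for a noninteger $\alpha>0$ is at most $\epsilon$ exactly when $\alpha>\alpha^*=r^*-2$. For $\gamma,\epsilon\le1/4$, inverting (16) gives (1).

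The last theorem allows the margin to shrink and the number of blocks to be superpolynomial.

**Theorem 3:** There is a universal constant $C_1$ such that, if $0<\gamma\le1/4$, $T\ge3$, and $T\ge n\ge(C_1\gamma^{-1}\ln T)^{C_1}$, then
$$\tfrac18\,T^{-132\sqrt\gamma/\ln n}\le\mathcal E(\gamma,n,T)\le\mathcal E^{\rm mean}(\gamma,n,T)\le4\,T^{-\sqrt\gamma/(2\ln n)}.\tag{20}$$

*Proof:* Put $\alpha=\ln T/\ln n\ge1$. For the lower bound, take $r=\lceil10\alpha\rceil\le11\alpha$ and $\gamma'=2\gamma$. Apply (F2) with $b=\gamma'$ and $t^*=-\gamma'$. The measures
$$\sum_{i\text{ even}}c_i\delta_{t_i}\qquad\text{and}\qquad\delta_{-\gamma'}+\sum_{i\text{ odd}}|c_i|\delta_{t_i}$$
have the same moments up to order $r$. Their common mass is $W\le\mathrm{Ch}_r(1+16\gamma)\le\exp(6r\sqrt\gamma)$.

Normalize them to $P$ and $P'$. Then $P\otimes P'$ and $P'\otimes P$ form a $(\gamma',r)$-family. They put mass at least $W^{-2}$ on $(\gamma',-\gamma')$ and $(-\gamma',\gamma')$, respectively, so the ambiguity is at least $1/(2W^2)$.

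Use Lemma 2 with $\beta=1/2$ and $\eta=1/T$. Here $d=O(\gamma^{-2}\ln T)$. For large $C_1$, we have $d\le T/2$ and $2\chi(r+1)d/\beta\le\sqrt n$. The bracket in (9) is then at most $2Tn^2n^{-5\alpha}\le2T^{-2}$. Hence
$$\mathcal E\ge\tfrac14T^{-132\sqrt\gamma/\ln n}-3/T.$$
For large $C_1$, the subtracted term is at most half of the first.

For the upper bound, take $r=\max\{2,\lfloor\alpha/2\rfloor\}\in[\alpha/4,2\alpha]$ and use the certificate (18). The Chebyshev recurrence gives $\|F\|\le11^r$. We have $n^{r-2}\le T^{1/2}$. For large $C_1$, we also have $T\ge4r$, and the factor before the square root in (12) is at most $n^{\alpha/8}=T^{1/8}$. Lemma 3 gives
$$\mathcal E^{\rm mean}\le2\exp(-\alpha\sqrt\gamma/2)+T^{-1}+T^{-1/8},$$
which implies (20). ■

## VI. Consequences for IIF

Throughout this section, we work in the regime of Theorem 1.

### A. The Loss Bound Does Not Control the Error

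Under $D_i^\circ$, every part satisfies $\mathbb Ez_j\ge\gamma'$, because the first moments do not depend on $i$. By Hoeffding's inequality, all block means under $D_i$ are at least $\gamma$ with probability at least $1-\eta-o(1)$. On this event, the comparator $\tilde w_j=1/\gamma$ has zero loss on every part in every round.

Theorem 1 of [1], with the linear kernel, the Euclidean global loss, and parameter $C=1/\gamma$, then gives $\sum_t\|\boldsymbol\ell_t\|_2\le T/\gamma$. So the average loss of IIF per part and round is at most $2/(\gamma\sqrt T)$, which tends to zero. On the same streams, no unlinked learner has a limiting worst-case error below $(1-\beta)a-\eta$, and this can be made arbitrarily close to $V_r(\gamma)$.

### B. The Room for Improvement

IIF itself can be far from the limit, as an example in the spirit of [4] shows. Let $\gamma\le1/8$, and let every part equal the same vector $yz\in\mathbb R^2$. Take $z=(\gamma,-\gamma)$ with probability $1-4\gamma$ and $z=(\gamma,3/4)$ otherwise. The first coordinate separates the data with margin $\gamma$, but $\mathbb E\langle(1,-1),z\rangle<-\gamma$.

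With probability at least $1-T\exp(-2n\gamma^2)$, every block mean has negative inner product with $(\gamma,-\gamma)$. Linear IIF outputs a nonzero nonnegative combination of these means, so its error is then at least $1-4\gamma$.

A learner with linked rows can instead choose any $\mathbf w\in\mathcal W$ that has margin $\gamma$ on the last block. By (F3), the Rademacher complexity of $\mathcal W$ is $O(\sqrt{(\ln T)/n})$. The standard margin bound [18] then gives expected error $O(\gamma^{-1}\sqrt{(\ln T)/n})$. Table I compares the three cases.

**TABLE I.** Limiting worst-case error for $T=n^{\alpha+o(1)}$, $0<\alpha<1$, and $\gamma\le1/8$

| Learner | Error | At $\gamma=0.01$ |
|---|---|---|
| Linear IIF, parts of dimension at least two | at least $1-4\gamma$ | at least $0.96$ |
| Best unlinked learner, with any kernels | $\frac12\big(\frac{1-\gamma}{1+3\gamma}\big)^2$ | about $0.462$ |
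| Best learner with linked rows | $0$ | $0$ |

## VII. Conclusion

On separable i.i.d. blocky trapezoidal streams with $T=n^{\alpha+o(1)}$ and noninteger $\alpha>0$, an unlinked learner can reach limiting worst-case error $V_{\lfloor\alpha\rfloor+2}(\gamma)$ and no less. Any further improvement of IIF must use the alignment of rows across parts, for example by evaluating the fused classifier on individual training instances.

Three questions remain open. At an integer $\alpha\ge1$, our proofs only place the limit points between $V_{\alpha+2}(\gamma)$ and $V_{\alpha+1}(\gamma)$. We do not give an efficient way to find the committee in Algorithm 1. Finally, the exact values are proved for the normalization $\sum_j\|w_j\|\le1$, and other normalizations may lead to different values.
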